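# The Largest Gain from Shared Randomness in Communication-Constrained Goodness-of-Fit Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players holding one sample each from an unknown $k$-ary distribution send $\ell\le\log k$ bits each to a referee. Acharya, Canonne, and Tyagi showed that shared randomness reduces the number of players needed for identity testing by a factor $\sqrt{k/2^\ell}$. We determine the largest such factor, at constant error probability, over all testing problems with a simple null and an arbitrary set of alternatives. It is $\Theta(\min\{\sqrt k/\ell,\ k/2^\ell\})$. Their separation is therefore the largest possible in this class for one-bit messages, but can be improved polynomially for longer ones. The upper bound converts any public-coin test of a simple null into a private-coin test, and explicit uniformity testing problems match it. For one-bit messages we also show that a simple null testable by $n$ players, even with sequential interaction, is testable by $O(n^{3/2}\log^4k)$ noninteracting players with private coins.

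## I. Introduction

When a statistical test is run on compressed reports from many devices, its designer must decide whether to give the devices a common random seed. Examples show that a seed can save many samples. One would also like to know the most it can save, without first finding the sample complexity of each problem.

We work in the model of Acharya, Canonne, and Tyagi [1]. Every player observes one independent sample from a distribution $p$ on $[k]$ and sends $\ell$ bits to a referee. To distinguish $p=q$ from distributions $\varepsilon$-far from $q$ in total variation, one needs $\Theta(k^{3/2}/(2^\ell\varepsilon^2))$ players with private coins and $\Theta(k/(2^{\ell/2}\varepsilon^2))$ with public coins [1], [2]. Public coins thus gain a factor $\sqrt{k/2^\ell}$. The simulate-and-infer strategy of [1] shows that they never gain more than $O(k/2^\ell)$. This leaves a quadratic gap and leads to our question:

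> *How much can shared randomness help in testing a known distribution $q$ against an arbitrary set of alternatives?*

We call these *goodness-of-fit problems*, and we answer the question up to absolute constants for all $k$ and $\ell$. In general, neither of the two factors above is the answer.

### A. Main results

Let $n_{\rm priv}$, $n_{\rm pub}$, and $n_{\rm int}$ be the numbers of players needed for error probability $1/12$ by private-coin, public-coin, and sequentially interactive protocols. Throughout, $1\le\ell\le\log k$.

**Theorem 1.** *Every goodness-of-fit problem over $[k]$ satisfies*
$$n_{\rm priv}\lesssim \min\Big\{\frac{\sqrt k}{\ell},\frac{k}{2^\ell}\Big\}\cdot n_{\rm pub}.$$
*For all $k$ and $\ell$, some problem with uniform null attains this bound up to an absolute constant.*

At $2^\ell=\sqrt k$, for instance, identity testing has a gap of $k^{1/4}$, whereas the largest gap is of order $\sqrt k/\log k$. Identity testing is extremal exactly when $\ell$ or $\log k-\ell$ is bounded. The factor of simulate-and-infer is necessary exactly when $2^\ell\gtrsim\sqrt k\log k$.

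For $2^\ell\le\sqrt k$, an extremal problem is to detect that many symbols have the wrong probability.

**Theorem 2.** *Let $k\ge2560$, $2^\ell\le\sqrt k$, and $0<\varepsilon\le(8\ln(20k))^{-1/2}$. Consider testing uniformity against all $p$ for which at least $k/2^{\ell+2}$ symbols satisfy $|kp_x-1|\ge\varepsilon$. Then*
$$n_{\rm pub}=\Theta(k\ell/\varepsilon^2),\qquad n_{\rm priv}=\Theta(k^{3/2}/\varepsilon^2).$$

In identity testing, $s$ shared bits gain at most a factor $O(2^{s/2})$ [3]. Other problems gain the square of this. Let $n_s$ be the number of players needed with $s$ shared bits.

**Theorem 3.** *If $2^s\le\min\{\sqrt k/\log k,\ k/2^\ell\}$, the supremum of $n_{\rm priv}/n_s$ over goodness-of-fit problems is $\Theta(2^s)$.*

Our last result limits the combined benefit of shared randomness and interaction.

**Theorem 4.** *Every goodness-of-fit problem satisfies $n_{\rm priv}\lesssim 2^\ell n_{\rm int}^{3/2}\log^4k$. If $2^\ell\le k^{1/3}$, it also satisfies $n_{\rm priv}\lesssim\sqrt k\,n_{\rm int}$.*

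For $\ell=1$ and constant $\varepsilon$, identity testing needs $\Theta(k)$ players with public coins and $\Theta(k^{3/2})$ with private coins. So for one-bit messages neither the exponent $3/2$ nor the factor $\sqrt k$ can be lowered.

**Table I.** The ratio $n_{\rm priv}/n_{\rm pub}$, up to constants.

| Message length | Identity testing [1], [2] | General upper bound from [1] | Largest ratio for a simple null |
|---|---|---|---|
| $2^\ell\le\sqrt k\log k$ | $\sqrt{k/2^\ell}$ | $k/2^\ell$ | $\sqrt k/\ell$ |
| $2^\ell\ge\sqrt k\log k$ | $\sqrt{k/2^\ell}$ | $k/2^\ell$ | $k/2^\ell$ |

### B. Proof techniques

*Removing public coins.* Take a public-coin test with $n$ players, and let $\rho$ be the total chi-square information that its messages carry about an alternative. If we fix a representative sample of its channels, a score test in dimension $k$ detects this alternative with about $n\sqrt k/\rho$ players. Correctness guarantees only $\rho\gtrsim1$, which gives a factor $\sqrt k$.

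To gain another factor $\ell$, we treat separately the alternatives for which $\rho$ is below a small multiple of $\ell$. For these, the martingale differences of the referee's decision give one scalar statistic per player, and these statistics retain total information $e^{-O(\rho)}$. They can be chosen without knowing the alternative. Passing to scalars reduces the effective dimension by a power of $2^\ell$, which outweighs the loss.

*Maximal separations.* We place a weak signal, in one of polynomially many directions, in most blocks of $2^\ell$ symbols. With public coins all players watch one random block, and the search over directions costs a factor $O(\ell)$. Against private coins we remove from the signal its components along the best-observed directions. This leaves most blocks detectable by the public-coin test.

### C. Related prior work

The closest works are [1] and its companion [2]. Later work determined the complexity of identity testing with a short shared seed [3] and with sequential interaction [4]. Gaussian mean testing has similar separations [5], [6]. These results concern particular testing problems. Pensia, Jog, and Loh [7, Appendix A] compare public and private coins for finite families of hypotheses, with a loss depending on the size of the family. Newman's argument [8] gives another general comparison, recorded in Lemma 9. We know of no earlier tight bound over all goodness-of-fit problems.

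Several ingredients are borrowed. Choosing a perturbation in the poorly observed eigenspaces of a private-coin protocol is the method of [2]. Sparse priors and truncated second moments are classical in signal detection [9]; see [10] for centralized sparse uniformity testing. The sampling argument in the Appendix uses Maurey's empirical method, as do proofs of the restricted isometry property [11].

### D. Organization

Sections II and III give preliminaries and the model. Section IV proves the upper bound of Theorem 1. Section V proves its lower bound, together with Theorems 2 and 3. The Appendix proves Theorem 4.

## II. Notation and Preliminaries

We put $L=2^\ell$. The symbols $\log$ and $\ln$ denote binary and natural logarithms, and $\lesssim$ hides absolute constants. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The Hellinger distance is $h(a,b)=|\sqrt a-\sqrt b|$.

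Besides standard scalar concentration inequalities, we use three known results.

**Fact A** (simulate-and-infer [1]). *A testing problem over $[k]$ solvable from $t$ centralized samples is solvable by $O(tk/L)$ players with private coins.*

**Fact B** (matrix Chernoff bound [12, Theorem 1.1]). *Let $H_1,\dots,H_N$ be i.i.d. $k\times k$ matrices with $0\preceq H_j\preceq I$ and mean $\bar H$. If $0<\theta\le1$ and $N\theta\ge16\ln(4k)$, then with probability at least $3/4$,*
$$\sum_jH_j+N\theta I\succeq \frac N2(\bar H+\theta I).$$

This is the usual lower-tail bound applied to $(\bar H+\theta I)^{-1/2}(H_j+\theta I)(\bar H+\theta I)^{-1/2}$, which has mean $I$ and norm at most $2/\theta$.

**Fact C** ([13, Theorem 1]). *For any known distribution $b$ on $d$ symbols, $O(\sqrt d/\zeta)$ samples from $a$ suffice to distinguish $a=b$ from $h^2(a,b)\ge\zeta$, with any fixed error probability.*

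## III. The Setup: Protocols and Goodness-of-Fit Problems

A *channel* is a randomized map $W$ from $[k]$ to $[L]$. For $a\in\mathbb R^k$, write $Wa(m)=\sum_xW(m\mid x)a_x$. Player $j$ passes its sample through a channel $W_j$ and sends the output $M_j$. The referee then makes a possibly randomized decision.

- In a *private-coin* protocol the channels are fixed.
- In a *public-coin* protocol the channels and the decision may depend on a shared seed $U$, independent of the samples. With $s$ shared bits, $U$ is uniform on $\{0,1\}^s$.
- In a *sequentially interactive* protocol, $W_j$ may depend on $U$ and on $M_1,\dots,M_{j-1}$.

A *goodness-of-fit problem* consists of a distribution $q$ and a nonempty set $\mathcal A$ of distributions on $[k]$. A protocol solves it if it rejects $q$ with probability at most $1/12$ and rejects each $p\in\mathcal A$ with probability at least $11/12$. We consider only problems solvable with finitely many samples. Protocols may depend on $(q,\mathcal A)$, and their computation is not restricted.

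A centralized tester can run any protocol itself, so Fact A gives
$$n_{\rm int}\le n_{\rm pub}\le n_{\rm priv}\lesssim (k/L)\,n_{\rm int}.\tag{1}$$

## IV. Removing Public Coins

Most of this section is devoted to the following bound. Section IV-E removes its additive term.

**Proposition 5.** *Every goodness-of-fit problem satisfies*
$$n_{\rm priv}\lesssim \frac{\sqrt k}{\ell}\,n_{\rm pub}+\frac{k\log k}{L^{3/4}}.$$

Since $q$ may have arbitrarily small entries, we regularize the chi-square distance. For a parameter $\eta>0$ and a distribution $p$, put
$$\tilde q_x=q_x+\frac\eta k,\qquad \delta=p-q,\qquad y_x=\frac{\delta_x}{\sqrt{\tilde q_x}}.$$
For a channel $W$, put
$$\nu_W(m)=W\tilde q(m)+\frac\eta L,\qquad \chi_W(\delta)=\sum_m\frac{W\delta(m)^2}{\nu_W(m)}.$$
The vector $\nu_W-Wq$ is positive and has total mass $2\eta$. The definitions of $y$ and $\chi_W$ make sense for every $\delta\in\mathbb R^k$.

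### A. Probes and a score test

A *probe of rank $r$* is a channel $W$ together with a map $\psi:[L]\to\mathbb R^r$ such that
$$\sum_m\nu_W(m)\psi(m)\psi(m)^{\top}\preceq I,\qquad \max_m|\psi(m)|^2\le r/\eta.$$
Let $A$ be the $r\times k$ matrix whose column $x$ is $\sqrt{\tilde q_x}\sum_mW(m\mid x)\psi(m)$. Then $Ay=\sum_mW\delta(m)\psi(m)$. By Jensen's inequality, every unit vector $a$ satisfies
$$|A^\top a|^2\le\sum_mW\tilde q(m)\langle a,\psi(m)\rangle^2\le1.$$
Hence the *information matrix* $H=A^\top A$ satisfies $0\preceq H\preceq I$ and $\operatorname{tr}H\le r$.

Every channel has a *full probe* of rank $L$, given by $\psi(m)=\mathbf e_m/\sqrt{\nu_W(m)}$, where $\mathbf e_m$ is a standard basis vector. For this probe, $y^\top Hy=\chi_W(\delta)$.

**Lemma 6.** *Fix $N$ probes $(W_j,\psi_j)$ of rank $r$ and a number $\theta>0$. Put $F=\sum_jH_j$ and $X=\sum_j\chi_{W_j}(\delta)$. There is a private-coin test with $2N$ players that rejects $q$ with probability at most $1/25$, and rejects $p$ with probability at least $11/12$ whenever $\mu\ge100b$, where*
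$$\mu=y^\top F^2(F+N\theta I)^{-1}y,\qquad b=\sqrt{\frac r\theta}\Big(1+\sqrt{\frac{X}{N\eta}}\Big).$$

*Proof.* Let $S=(F+N\theta I)^{-1/2}$ and $t_{jm}=SA_j^\top\psi_j(m)$, so that $|t_{jm}|^2\le r/(N\theta\eta)$. From $N$ players the referee computes
$$Y=\sum_j\big(t_{jM_j}-\mathbb E_q\,t_{jM_j}\big).$$
From $N$ more it computes an independent copy $Y'$. It rejects if $T=\langle Y,Y'\rangle$ exceeds $5\sqrt{r/\theta}$.

We have $\mathbb EY=SFy$, so $\mathbb ET=\mu$. Write $\nu_j=\nu_{W_j}$. Since $W_jp\le\nu_j+|W_j\delta|$ entrywise, the covariance $\Sigma$ of $Y$ satisfies $\Sigma\preceq\Sigma_0+\Sigma_1$, where
$$\Sigma_0=\sum_{j,m}\nu_j(m)\,t_{jm}t_{jm}^\top,\qquad \Sigma_1=\sum_{j,m}|W_j\delta(m)|\,t_{jm}t_{jm}^\top .$$
Now $\Sigma_0\preceq SFS\preceq I$ and $\operatorname{tr}\Sigma_0\le r/\theta$, so $\|\Sigma_0\|_F\le\sqrt{r/\theta}$. For any matrix $V$ with $\|V\|_F=1$, the Cauchy–Schwarz inequality gives
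$$\langle\Sigma_1,V\rangle\le\sqrt X\,\max_{j,m}|t_{jm}|\,\Big(\sum_{j,m}\nu_j(m)|Vt_{jm}|^2\Big)^{1/2}\le\sqrt{\frac{Xr}{N\theta\eta}},$$
because the last sum equals $\operatorname{tr}(V\Sigma_0V^\top)\le1$. Thus $\|\Sigma\|_F\le b$, and
$$\operatorname{Var}T=2(\mathbb EY)^\top\Sigma\,\mathbb EY+\|\Sigma\|_F^2\le2\mu b+b^2.$$
Under $q$ we have $\mu=X=0$. Both claims follow from Chebyshev's inequality. ∎

### B. A random channel that sees every direction

We will supplement the channels of the given protocol with generic ones.

**Lemma 7.** *There is a distribution over channels such that $\mathbb E\,\chi_W(\delta)\ge\frac{L}{32k}|y|^2$ for all $\delta\in\mathbb R^k$.*

*Proof.* Let $\varphi=\eta/L$. Call $x$ heavy if $\tilde q_x\ge\varphi$, and light otherwise. We use each of the following two channels with probability $1/2$.

The first gives separate messages to a uniformly random set of $L-1$ symbols and maps all other symbols to $L$. For this channel,
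$$\mathbb E\chi_W(\delta)\ge\frac{L-1}k\sum_x\frac{\delta_x^2}{\tilde q_x+\varphi}\ge\frac L{4k}\sum_{x\text{ heavy}}y_x^2.$$

The second is a random function. It assigns each light $x$, independently, to each message in $[L-1]$ with probability $\pi_x=\varphi/(2k\tilde q_x)\le1/(2L)$. All remaining symbols go to $L$. Fix a message in $[L-1]$, and let $S$ be its preimage. Put $Z=\delta(S)-\mathbb E\delta(S)$ and
$$V=\mathbb EZ^2=\sum_{x\text{ light}}\pi_x(1-\pi_x)\delta_x^2\ge\frac{3\varphi}{8k}\sum_{x\text{ light}}y_x^2 .$$
Since $\mathbb E\tilde q(S)\le\varphi/2$, independence gives
$$\mathbb E[(\tilde q(S)+\varphi)Z^2]=(\mathbb E\tilde q(S)+\varphi)V+\sum_{x\text{ light}}\tilde q_x\delta_x^2\pi_x(1-\pi_x)(1-2\pi_x)\le3\varphi V.$$
The inequality $a^2/b\ge2az-bz^2$, with $z=Z/(3\varphi)$, now yields
$$\mathbb E\frac{\delta(S)^2}{\tilde q(S)+\varphi}\ge\frac V{3\varphi}.$$
Summing over the $L-1\ge L/2$ messages gives at least $\frac L{16k}\sum_{x\text{ light}}y_x^2$. Averaging the two channels proves the lemma. ∎

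### C. Reducing a protocol to scalar statistics

Fix a public-coin protocol that solves $(q,\mathcal A)$ with $n$ players, and put $\rho=n\eta$. Let $\mathcal D_0$ be the law of the channel used by a uniformly random player under a random seed. The next lemma is the source of the factor $1/\ell$.

**Lemma 8.** *There is a distribution $\mathcal D_1$ over probes of rank one such that every $p\in\mathcal A$ with $\mathbb E_{\mathcal D_0}\chi_W(\delta)\le8\eta$ satisfies*
$$\mathbb E_{\mathcal D_1}\,y^\top Hy\ge\frac{\eta}{12}\,e^{-62\rho}.$$

*Proof.* We first construct $\mathcal D_1$, without reference to $p$. Fix the seed, and put
$$Q_j=W_jq,\qquad \nu_j=\nu_{W_j},\qquad R=\bigotimes_{j=1}^n\frac{\nu_j}{1+2\eta}.$$
Let $g_j(m_1,\dots,m_j)\in[0,1]$ be the rejection probability when the first $j$ messages are as given and the others are drawn from $Q_{j+1},\dots,Q_n$. Put $D_j=g_j-g_{j-1}$. For a transcript $\omega\in[L]^n$, define
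$$\sigma_j^2(\omega)=\eta+\sum_m\nu_j(m)D_j(\omega_{<j},m)^2 .$$
Since $|D_j|\le1$, the channel $W_j$ with the map $D_j(\omega_{<j},\cdot)/\sigma_j(\omega)$ is a probe of rank one.

Under $Q_j$, the function $D_j(\omega_{<j},\cdot)$ has mean zero. Under $R$, its conditional mean given $\omega_{<j}$ is therefore at most $2\eta$ in absolute value. Summing the identity $g_j^2-g_{j-1}^2=D_j^2+2g_{j-1}D_j$ gives $\mathbb E_R\sum_jD_j^2\le1+4\rho$. Consequently,
$$Z:=\mathbb E_U\mathbb E_R\sum_j\sigma_j^2\le(1+2\eta)(1+4\rho)+\rho\le e^{7\rho}.$$
Draw $(U,\omega,j)$ with density $\sigma_j^2(\omega)/Z$ relative to the law of $U$, the law $R$ given $U$, and counting measure on $[n]$. Let $\mathcal D_1$ be the law of the resulting probe.

Now take $p$ as in the statement. Put $P_j=W_jp$, $P=\bigotimes_jP_j$, and
$$a_j(\omega)=\sum_m\big(P_j(m)-Q_j(m)\big)D_j(\omega_{<j},m).$$
The probe indexed by $(U,\omega,j)$ has $y^\top Hy=a_j^2/\sigma_j^2$. Thus
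$$\mathbb E_{\mathcal D_1}y^\top Hy=\frac1Z\,\mathbb E_U\mathbb E_R\sum_ja_j^2 .\tag{2}$$

For each seed, $\mathbb E_P\sum_ja_j=\mathbb E_Pg_n-g_0$ is the difference between the rejection probabilities under $p$ and $q$. It is at most $1$, and its average over seeds is at least $5/6$. By two applications of Markov's inequality, with probability at least $1/3$ the seed satisfies both
$$\mathbb E_P\sum_ja_j\ge\frac12\qquad\text{and}\qquad\sum_j\chi_{W_j}(\delta)\le24\rho.$$

Fix such a seed. Since $0\le\nu_j-Q_j\le\nu_j$ and $\nu_j-Q_j$ has mass $2\eta$,
$$\sum_m\frac{P_j(m)^2}{\nu_j(m)}\le1+\sum_m\frac{(P_j(m)-\nu_j(m))^2}{\nu_j(m)}\le1+2\chi_{W_j}(\delta)+4\eta .$$
Multiplying by $1+2\eta$ and taking the product over $j$ gives $\mathbb E_R(P/R)^2\le e^{54\rho}$. By Cauchy–Schwarz,
$$\frac14\le\Big(\mathbb E_P\sum_ja_j\Big)^2\le e^{54\rho}\,n\,\mathbb E_R\sum_ja_j^2.$$
So (2) is at least $e^{-61\rho}/(12n)$. Finally, $1/n=\eta/\rho\ge\eta e^{-\rho}$. ∎

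### D. The private-coin protocol

Choose
$$\eta=\frac{\ln L}{248\,n},\qquad \lambda=\frac{e^{-62\rho}}{12}=\frac{L^{-1/4}}{12},\qquad \kappa=\frac L{64k},\qquad \theta_1=\frac\kappa8,\qquad \theta_2=\frac{\lambda\kappa}{32}.$$
Let $N$ be the least integer with $N\eta\ge2\cdot10^6\sqrt k$ and $N\theta_2\ge16\ln(4k)$. It has the order claimed in Proposition 5.

Let $\mathcal D$ be the equal mixture of $\mathcal D_0$ and the distribution in Lemma 7. The mean information matrix $\bar H$ of its full probes satisfies $\bar H\succeq\kappa I$.

**Algorithm 1.**

1. In advance, fix $N$ full probes drawn from $\mathcal D$ and $N$ rank-one probes drawn from $\mathcal D_1$. Choose them so that the conclusion of Fact B holds with $\theta_1$ for the first list and with $\theta_2$ for the second.
2. Run the test of Lemma 6 with parameter $\theta_1$ on the full probes of all $2N$ channels.
3. Run the test of Lemma 6 with parameter $\theta_2$ on the $N$ rank-one probes.
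4. Reject if either test rejects.

*Proof of Proposition 5.* Suitable lists exist by Fact B. The protocol uses at most $6N$ players and rejects $q$ with probability at most $2/25<1/12$.

Fix $p\in\mathcal A$. Use subscripts $1$ and $2$ for the quantities of Lemma 6 in the two tests. By Step 1 and $\theta_1I\preceq\bar H/8$,
$$F_1\succeq\frac N4\bar H\succeq2N\theta_1I.\tag{3}$$
Moreover $X_1=y^\top F_1y$ and $X_2\le X_1$.

Suppose first that $X_1\ge N\eta$. By (3), $\mu_1\ge X_1/2$. Since $L/\theta_1=512k$,
$$b_1\le2\sqrt{512k}\,\frac{X_1}{N\eta}\le\frac{X_1}{200}.$$
So the first test rejects with probability at least $11/12$.

Suppose instead that $X_1<N\eta$. Then (3) gives $y^\top\bar Hy\le4\eta$, and hence
$$|y|^2\le4\eta/\kappa,\qquad \mathbb E_{\mathcal D_0}\chi_W(\delta)\le8\eta.\tag{4}$$
Lemma 8 therefore applies. Together with Step 1 and the inequality $x^2/(x+a)\ge(x+a)-2a$, it gives
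$$\mu_2\ge y^\top(F_2+N\theta_2I)y-2N\theta_2|y|^2\ge\frac{N\lambda\eta}2-\frac{N\lambda\eta}4=\frac{N\eta}{48}L^{-1/4}.$$
On the other hand, $b_2\le2/\sqrt{\theta_2}\le314\sqrt k\,L^{-3/8}$. Thus $\mu_2\ge100b_2$, and the second test rejects with probability at least $11/12$. ∎

### E. Protocols with few players

The next bound is Newman's argument [8] in the present model.

**Lemma 9.** $n_{\rm priv}\lesssim n_{\rm pub}^2\log k$.

*Proof.* Let $n=n_{\rm pub}$. By Hoeffding's inequality and a union bound over $[k]^n$, there is a list of $O(n\log k)$ seeds whose average rejection probability is within $1/12$ of that of the protocol on every $n$-tuple of samples. Run the protocol once for each listed seed, on fresh players, and take the majority. ∎

*Proof of the upper bound in Theorem 1.* By (1), it suffices to show $n_{\rm priv}\lesssim n\sqrt k/\ell$, where $n=n_{\rm pub}$. Recall that $\ell\le\log k$.

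If $n\le\sqrt k/\log^2k$, Lemma 9 gives the bound. Assume that $n$ is larger. If $L^{3/4}\ge\log^4k$ or $n\ge\sqrt k\log^2k$, the additive term in Proposition 5 is at most $n\sqrt k/\log k$.

In the remaining case we use the first bound of Theorem 4, whose proof does not rely on this section. It gives
$$n_{\rm priv}\lesssim Ln^{3/2}\log^4k\le nk^{1/4}\log^{11}k\lesssim n\sqrt k/\log k.\qquad∎$$

## V. Problems with Maximal Separation

In this section $q$ is uniform and $\beta=1/1280$. We assume $k\ge2/\beta$. For smaller $k$, the lower bounds of Theorems 1 and 3 hold because the ratios are at least $1$.

### A. A lower bound for private coins

**Lemma 10.** *Let $\gamma,\varepsilon>0$, and consider a private-coin protocol with $N\le\beta\gamma k^2/(8\varepsilon^2L)$ players. There are an orthogonal projection $\Pi$ and a symmetric matrix $M$ satisfying*
$$\Pi\mathbf 1=0,\qquad\operatorname{rank}(I-\Pi)\le\beta k,\qquad\|M\|\le\gamma,$$
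*with the following property. Let $v,v'$ be i.i.d. random vectors, and let $\mathcal E\subseteq\mathbb R^k$ satisfy $\Pr[v\in\mathcal E]\ge3/4$. Suppose that $p_v=(\mathbf 1+2\varepsilon\Pi v)/k$ belongs to $\mathcal A$ for all $v\in\mathcal E$, and that*
$$\mathbb E\big[e^{v^\top Mv'}\,\mathbb 1\{v,v'\in\mathcal E\}\big]\le2.$$
*Then the protocol does not solve $(q,\mathcal A)$.*

*Proof.* We follow the method of [2]. Write $w_{jm}=W_j(m\mid\cdot)\in[0,1]^k$, omit zero vectors, and put
$$G=\frac{4\varepsilon^2}{k}\sum_{j,m}\frac{w_{jm}w_{jm}^\top}{\langle w_{jm},\mathbf 1\rangle}.$$
Its trace is at most $4\varepsilon^2NL/k\le\beta\gamma k/2$, so at most $\beta k/2$ eigenvalues exceed $\gamma$. Let $\Pi$ project onto the orthogonal complement of their eigenvectors and $\mathbf 1$. Put $M=\Pi G\Pi$.

Under $q$, the likelihood ratios of message $j$ for $p_v$ and $p_{v'}$ have inner product
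$$1+\frac{4\varepsilon^2}k\sum_m\frac{\langle w_{jm},\Pi v\rangle\langle w_{jm},\Pi v'\rangle}{\langle w_{jm},\mathbf 1\rangle}\ge0.$$
The product over $j$ is at most $e^{v^\top Mv'}$. Mix the transcript laws over $v$ conditioned on $\mathcal E$. The mixture has chi-square divergence at most $2(4/3)^2-1=23/9$ from the null law. Its total variation distance from that law is at most $\sqrt{23}/6$, whereas a correct protocol requires at least $5/6$. ∎

### B. Many deviating symbols

*Proof of Theorem 2.* We begin with public coins. Choose $32$ independent uniformly random sets of $L-1$ symbols, and assign $n_0=\lceil Ck\ell/\varepsilon^2\rceil$ players to each. A player reports its sample if it lies in the assigned set, and otherwise sends the remaining message. The referee rejects if, in some group, the count of a watched symbol differs from $n_0/k$ by more than $\varepsilon n_0/(2k)$.

Under an alternative, all the sets miss the deviating symbols with probability at most $(1-\frac1{4L})^{32(L-1)}\le e^{-4}$. Chernoff bounds and a union bound over at most $32L$ counts prove correctness for a large constant $C$. Thus $n_{\rm pub}\lesssim k\ell/\varepsilon^2$.

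For private coins, apply Lemma 10 with $\gamma=L/(4\sqrt k)\le1/4$. Let the coordinates of $v$ be independent, equal to $+1$ and $-1$ with probability $1/(2L)$ each, and zero otherwise. Let $\mathcal E$ be the set of values of $v$ satisfying
$$|\operatorname{supp}v|\ge\frac k{2L},\qquad |(I-\Pi)v|^2\le\frac k{16L},\qquad \max_x|(\Pi v)_x|\le\sqrt{2\ln(20k)}.$$
By the Chebyshev, Markov, and Hoeffding inequalities, these conditions fail with probabilities at most $4/\sqrt k$, $16\beta$, and $1/10$. Hence $\Pr[v\in\mathcal E]\ge3/4$.

On $\mathcal E$, the third condition makes $p_v$ a distribution. The first two give at least $k/(4L)$ coordinates with $|(\Pi v)_x|\ge1/2$. So $p_v\in\mathcal A$.

To bound the exponential moment, condition on the supports $S,S'$ of $v,v'$, and let $M'$ be the $S\times S'$ submatrix of $M$. Since $\cosh t\le e^{t^2/2}$, replacing the signs by standard Gaussians can only increase the moment. As $\|M'\|\le1/4$, the conditional moment is at most
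$$\det(I-M'^\top M')^{-1/2}\le\exp\Big(\sum_{x\in S,\,x'\in S'}M_{xx'}^2\Big).$$
Every row and column of $M$ has squared norm at most $\gamma^2$. A Bernoulli$(1/L)$ variable $\xi$ satisfies $\mathbb Ee^{t\xi}\le e^{2t/L}$ for $0\le t\le1$. Averaging first over $S$ and then over $S'$ gives
$$\mathbb Ee^{v^\top Mv'}\le\exp(4\|M\|_F^2/L^2)\le\exp(4\gamma^2k/L^2)=e^{1/4}.$$
Lemma 10 now yields $n_{\rm priv}\gtrsim k^{3/2}/\varepsilon^2$. Both bounds are tight, because $n_{\rm priv}\lesssim(\sqrt k/\ell)\,n_{\rm pub}$ by Section IV. ∎

### C. Signals from a code

To cover all message lengths and short seeds, we replace deviating symbols by codewords.

**Proposition 11.** *Let $s\ge0$ be an integer with $B:=2^{\lfloor\log k\rfloor-s}\ge L$. There is a problem with uniform null for which*
$$\frac{n_{\rm priv}}{n_s}\gtrsim\min\Big\{\frac kB,\frac{\sqrt k}{\log B}\Big\}.$$

*Proof.* Fix $K=2^s$ disjoint blocks $I_1,\dots,I_K$ of $B$ symbols each, so that $k/2<KB\le k$. Identify each block with the field $\mathbb F_B$. Let $\mathcal C$ be the multiset of the $B^4$ vectors $((-1)^{\operatorname{Tr}f(x)})_{x\in\mathbb F_B}$, where $f$ ranges over polynomials of degree at most three. A uniform element of $\mathcal C$ has four-wise independent uniform signs, and its law is invariant under negation.

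Put $\varepsilon=1/(2\sqrt k)$. Call block $i$ *marked* for $p$ if some $c\in\mathcal C$ satisfies
$$\sum_{x\in I_i}c_x\Big(p_x-\frac1k\Big)\ge\frac{\varepsilon\sqrt B}{k}.\tag{5}$$
Let $\mathcal A$ consist of the distributions with $\max_xp_x\le2/k$ and at least $19K/20$ marked blocks.

*A protocol with $s$ shared bits.* The seed selects a block. Split it into $2B/L$ sets of size $L/2$, and assign $n_0$ players to each set. A player reports its sample if it lies in its set, and otherwise sends a null message. For each $c\in\mathcal C$, the referee estimates the left side of (5) from the observed frequencies. It rejects if some estimate exceeds $\varepsilon\sqrt B/(2k)$.

Up to a known shift, $n_0$ times each estimate is a sum of independent $\{0,\pm1\}$-valued variables with total variance at most $2n_0B/k$. By Bernstein's inequality, an estimation error of at least $\varepsilon\sqrt B/(2k)$ in a given direction has probability at most $\exp(-n_0\varepsilon^2/(20k))$. This is at most $1/(30B^4)$ for some $n_0=O(k\log B/\varepsilon^2)$. The protocol then errs with probability at most $1/20+1/30=1/12$, so
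$$n_s\lesssim\frac{kB\log B}{L\varepsilon^2}.\tag{6}$$

*The private-coin bound.* Apply Lemma 10 with
$$\gamma=\min\Big\{\frac\tau2,\frac B{4\sqrt k}\Big\},\qquad\text{where }\tau=\frac12\ln(4B)\ge1.$$
Note that $\gamma^2K/B\le1/16$. Let the blocks $v^{(1)},\dots,v^{(K)}$ of $v$ be independent uniform codewords divided by $\sqrt B$, and let $v$ vanish elsewhere. Let $\mathcal E$ be the set of values of $v$ satisfying
$$|(I-\Pi)v|^2\le K/80,\qquad\max_i|(Mv)^{(i)}|\le\tau.$$

Since $\mathbb E|(I-\Pi)v|^2\le\beta k/B\le2\beta K$, the first condition fails with probability at most $160\beta=1/8$. For the second, $|(Mv)^{(i)}|^2$ is a quadratic form in $v$ of rank at most $B$ and norm at most $\gamma^2$. By four-wise independence, its mean is at most $\gamma^2$ and its variance is at most $2\gamma^4/B$. Therefore
$$\Pr\big[|(Mv)^{(i)}|>\tau\big]\le\frac{2\gamma^4}{B(3\tau^2/4)^2}\le\frac{\gamma^2}B.$$
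A union bound over the blocks gives failure probability at most $1/16$. Thus $\Pr[v\in\mathcal E]\ge3/4$.

Next, $2\varepsilon|\Pi v|\le2\varepsilon\sqrt K\le1$, so $p_v$ is a distribution bounded by $2/k$. On $\mathcal E$, all but at most $K/20$ blocks have $|((I-\Pi)v)^{(i)}|\le1/2$. Each such block satisfies $\langle v^{(i)},(\Pi v)^{(i)}\rangle\ge1/2$ and is therefore marked. Hence $p_v\in\mathcal A$.

Finally, fix $v'\in\mathcal E$ and put $z=Mv'$. The variable $\xi_i=\langle v^{(i)},z^{(i)}\rangle$ is symmetric and bounded by $\tau$. It satisfies $\mathbb E\xi_i^2=|z^{(i)}|^2/B$ and $\mathbb E\xi_i^4\le3|z^{(i)}|^4/B^2$. Since $\tau^2\cosh\tau\le e^{2\tau}=4B$, Taylor's theorem gives
$$\mathbb Ee^{\xi_i}\le1+\frac{|z^{(i)}|^2}{2B}+\frac{|z^{(i)}|^4\cosh\tau}{8B^2}\le1+\frac{|z^{(i)}|^2}B.$$
By independence of the blocks,
$$\mathbb E_ve^{v^\top Mv'}\le e^{|z|^2/B}\le e^{\gamma^2K/B}\le2.$$
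Lemma 10 gives $n_{\rm priv}\gtrsim\gamma k^2/(L\varepsilon^2)$. Dividing by (6) proves the proposition. ∎

*Proof of the lower bound in Theorem 1.* Take $s=\lfloor\log k\rfloor-\ell$, so that $B=L$, and use $n_{\rm pub}\le n_s$. ∎

*Proof of Theorem 3.* The hypothesis ensures that $B\ge L$ and that both terms in Proposition 11 are at least $2^s$. Conversely, $n_{\rm priv}\le2^sn_s$: assign a group of players to each seed, and let the referee consult a uniformly random group. ∎

## Appendix: Proof of Theorem 4

Fix a sequentially interactive protocol that solves the problem with $n=n_{\rm int}$ players. Let $\mathcal D_0$ be the law of the channel used by a uniformly random player when the samples come from $q$. This law does not depend on the alternative.

### A. Information along a null run

The next lemma is a form of the chain inequality for Hellinger distance (cf. [14]). We include a short proof.

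**Lemma 12.** *Every $p\in\mathcal A$ satisfies $\mathbb E_{\mathcal D_0}h^2(Wp,Wq)\ge1/(11n)$.*

*Proof.* Run the protocol under $q$. Put $h_j=h(W_jp,W_jq)$ and
$$Z_t=\prod_{j\le t}\sqrt{W_jp(M_j)/W_jq(M_j)}.$$
Given the seed and the past, $Z_j-Z_{j-1}$ has mean $-Z_{j-1}h_j^2/2$. Also, $Z_t^2$ is a nonnegative supermartingale. Let $T$ be the first time that $Z_t\ge4$, or $n$ if there is none. Then
$$1-2\,\mathbb E\sum_jh_j^2\le\mathbb EZ_T\le\mathbb EZ_n+\tfrac14\mathbb EZ_T^2\le\mathbb EZ_n+\tfrac14.$$
Here $\mathbb EZ_n$ is the Hellinger affinity between the laws of the seed and transcript under $p$ and under $q$. Their total variation distance is at least $5/6$, so $\mathbb EZ_n\le\sqrt{11}/6$. It follows that $\mathbb E\sum_jh_j^2\ge1/11$. ∎

### B. A short list of channels

By (1), in proving the first bound we may assume that $k$ exceeds a large constant and that $n\le k^2$.

**Lemma 13.** *There are $N_0=O(Ln\log^3k)$ channels $W_1,\dots,W_{N_0}$ such that every $p\in\mathcal A$ satisfies*
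$$\frac1{N_0}\sum_ih^2(W_ip,W_iq)\gtrsim\frac1{n\log k}.$$

*Proof.* Consider the levels $z=1,\frac12,\frac14,\dots$, ending with the first that is at most $1/(22n)$. There are $J=O(\log k)$ of them. Every $a\in[0,2]$ satisfies
$$a\le\frac1{22n}+\sum_z2z\,\mathbb 1\{a\ge z\}.$$
By Lemma 12, each $p\in\mathcal A$ therefore has a level $z$ with
$$\Pr_{W\sim\mathcal D_0}\big[h(Wp,Wq)\ge\sqrt z\big]\ge\pi_z:=\frac1{44nJz}.\tag{7}$$

Let $t=t_z=\lceil CL\log k/z\rceil$, and let $\hat p$ be the empirical distribution of $t$ samples from $p$. For a fixed $W$, pass these samples through $W$, and let $\hat w$ be the empirical distribution of the outputs. The method of types gives $\mathbb Ee^{tD(\hat w\|Wp)}\le(t+1)^L$, where $D$ is relative entropy in nats. Now $W\hat p$ is the conditional mean of $\hat w$ given the samples, and $h^2$ is convex and bounded by $D$. Jensen's and Markov's inequalities give, for a large constant $C$,
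$$\Pr\big[h(W\hat p,Wp)>\sqrt z/4\big]\le(t+1)^Le^{-tz/16}\le k^{-10}.\tag{8}$$

Call an empirical distribution $\hat p$ of $t_z$ points *$z$-rich* if $h(W\hat p,Wq)\ge3\sqrt z/4$ with probability at least $\pi_z/2$ over $W\sim\mathcal D_0$. Draw $N_0=\lceil C'Ln\log^3k\rceil$ channels from $\mathcal D_0$. For a fixed $z$-rich $\hat p$, the probability that fewer than $N_0\pi_z/4$ of them satisfy this inequality is at most $e^{-N_0\pi_z/16}$.

There are at most $k^{t_z}$ empirical distributions at level $z$, and $N_0\pi_z/16\ge t_z\ln k+\ln(2J)$ for large $C'$. We can therefore fix a list of channels for which no such failure occurs, at any level.

Now take $p\in\mathcal A$ and its level $z$. By (8), Markov's inequality, and $(N_0+2)k^{-10}<1$, some $\hat p$ satisfies $h(W\hat p,Wp)\le\sqrt z/4$ both for every listed channel and on at least half of the event in (7), measured by $\mathcal D_0$. By the triangle inequality, this $\hat p$ is $z$-rich.

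A second use of the triangle inequality shows that at least $N_0\pi_z/4$ listed channels have $h(W_ip,W_iq)\ge\sqrt z/2$. The average in the statement is thus at least $\pi_zz/16=1/(704nJ)$. ∎

### C. Completing the proof

For the first bound, define the distribution $p^\sharp(i,m)=W_ip(m)/N_0$ on $N_0L$ symbols. The average in Lemma 13 equals $h^2(p^\sharp,q^\sharp)$. By Fact C,
$$S=O\big(\sqrt{N_0L}\;n\log k\big)=O\big(Ln^{3/2}\log^{5/2}k\big)$$
samples from $p^\sharp$ solve the problem with error probability $1/24$.

Assign $O(S/N_0+\log N_0)$ players to each channel. To produce a sample from $p^\sharp$, the referee picks $i$ uniformly and reads the next unused message of group $i$. By a Chernoff bound, the probability that some group runs out during $S$ draws is at most $1/24$. The total number of players is $O(S+N_0\log N_0)=O(Ln^{3/2}\log^4k)$.

For the second bound, let $n$ be arbitrary again and put $\eta=1/(500n)$. For $a,b\ge0$ and $e>0$,
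$$(\sqrt a-\sqrt b)^2\le2(\sqrt a-\sqrt{b+e})^2+2e\le\frac{4(a-b)^2}{b+e}+6e.$$
Summing over messages gives $h^2(Wp,Wq)\le4\chi_W(\delta)+12\eta$. By Lemma 12, every alternative then has $\mathbb E_{\mathcal D_0}\chi_W(\delta)>8\eta$.

Run Algorithm 1 with this $\eta$ and $\mathcal D_0$, omitting the rank-one probes and the second test. It is enough to take $N\eta\ge2\cdot10^6\sqrt k$ and $N\theta_1\ge16\ln(4k)$. Inequality (3) still holds, and (4) is now impossible. So the first case in the proof of Proposition 5 applies to every alternative, and
$$n_{\rm priv}\lesssim n\sqrt k+\frac{k\log k}L.$$
This proves the claim when $n\ge\sqrt k\log k/L$. For smaller $n$ and $L\le k^{1/3}$, the first bound gives $n_{\rm priv}\lesssim nk^{5/12}\log^{9/2}k\lesssim n\sqrt k$. ∎
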